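# Complexity of Updating Sparse Mass and Stiffness Matrices Without Spurious Modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** An updated finite element model may reproduce the $m$ lowest measured modes and still have additional, spurious frequencies in the tested band. We determine the worst-case complexity of avoiding them when a positive semidefinite mass matrix and a positive definite stiffness matrix, both with prescribed zeros, are updated together. The data are exact, with distinct positive frequencies. For one mode, and for two modes with consistent mass, a connectivity test decides solvability. For every fixed $m\ge2$ with lumped mass (zero masses allowed), and every fixed $m\ge3$ with consistent mass, solvability is complete for the existential theory of the reals. This holds on planar patterns with at most four nonzeros per row, and also on triangular meshes. In the same cases it is NP-hard to distinguish data that admit a model with no spurious mode from data that force at least $n^c$ of them, where $n$ is the order of the model and $c>0$ is a constant. The solution set can have arbitrarily many connected components, although it is convex when the mass matrix is known.

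**Key words:** model updating; spurious mode; inverse eigenvalue problem; matrix inertia; computational complexity

## 0 Introduction

The free vibration of an undamped structure with $n$ degrees of freedom is described by its mass and stiffness matrices $M,K$. A vibration test supplies the lowest squared frequencies $0<\lambda_1<\cdots<\lambda_m$ and linearly independent mode shapes $x_1,\dots,x_m$. With $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $X=[x_1,\dots,x_m]$, an updated model should satisfy

$$KX=MX\Lambda \tag{1}$$

Baruch [1] and Berman and Nagy [2] enforced Eq. (1) by closed-form corrections, which fill in the matrices. Kabe [3] retained the connectivity of $K$, and Yuan [4] imposed positive semidefiniteness as well. Yuan and Dai [5] and Dai and Wang [6] treated both matrices as unknowns. The proximal point-like method of Ref. [6] handles Eq. (1), symmetry, semidefiniteness and sparsity in one convex problem.

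However, Eq. (1) does not say that the measured modes are the *lowest* modes of the model. The model may predict resonances that the test has ruled out, which is a well-known defect of direct updating [7]. Carvalho et al. [8] and Chu et al. [9] kept the unmeasured eigenpairs fixed, without preserving sparsity. Rakshit and Khare [10] also preserved a band structure, without guaranteeing semidefiniteness. Gladwell [11] studied which mode shapes a chain of masses and springs can have. It is natural to ask whether all the desired properties can be obtained efficiently for a general sparsity pattern.

We use the following notation. A real symmetric matrix $Q$ is identified with the form $Q(z)=z^{\mathrm T}Qz$, and $Q\ge0$ ($Q>0$) means that it is positive semidefinite (definite). The number of its nonpositive eigenvalues is $\nu(Q)$. This is the largest dimension of a subspace on which $Q\le0$. For a graph $G$ on $n$ vertices, $Q$ *has pattern* $G$ if its off-diagonal entries vanish outside the edges of $G$. Entries on edges may vanish too, as in the convex problem solved in Ref. [6]. The mass is *lumped* if $M$ must be diagonal, and *consistent* if $M$ must have pattern $G$. The support of a vector is regarded as an induced subgraph of $G$, and $\mathbf 1$ is the vector of ones.

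A pair $(M,K)$ is *feasible* if it satisfies Eq. (1), $K>0$ has pattern $G$, and $M\ge0$ is of the chosen type. Let $s(M,K)$ be the number of its eigenvalues in $(0,\lambda_m]$, counted with multiplicity, minus $m$. This is the number of *spurious modes*. We study the problem

$$\text{find a feasible }(M,K)\text{ with }s(M,K)=0 \tag{2}$$

and call its solutions *admissible*. A method that excludes spurious modes must solve problem (2), whatever its objective function.

Table 1 gives our classification. Here $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

**Table 1 Worst-case complexity of deciding solvability of problem (2)**

| Mass | $m=1$ | $m=2$ | Fixed $m\ge3$ |
|---|---|---|---|
| Lumped | Linear time | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| Consistent | Linear time | Linear time | $\exists\mathbb R$-complete |

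We know of no earlier complexity result for problem (2). Hardness is known for rank conditions on general affine families of matrices [12], and Kyng and Zhang [13] simulated general linear systems by structured ones, including planar truss systems. Here the difficulty is to encode an arbitrary affine family using only a pattern and two or three mode shapes. The forms that we place on cycles are stress matrices in the sense of Connelly [14]. We also borrow the usual semidefinite lifting of quadratic inequalities and the relation between Hankel matrices and measures [15].

Section 1 collects the tools, and Section 2 solves the easy cases. Section 3 realizes a general inertia constraint by a planar structure. Section 4 derives the complexity results, and Section 5 concludes.

## 1 Preliminaries

### 1.1 Reformulation of problem (2)

If $K>0$ and $M\ge0$, simultaneous diagonalization shows that the pencil has $\nu(K-\sigma M)$ eigenvalues in $(0,\sigma]$. Hence

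$$s(M,K)=\nu(K-\lambda_mM)-m \tag{3}$$

**Lemma 1** Let symmetric $M,K$ satisfy Eq. (1), with $M\ge0$ and $X^{\mathrm T}MX>0$. For $\sigma\ge\lambda_m$ the following are equivalent:

(1) $\nu(K-\sigma M)\le m$;

(2) $K-\sigma M+\sigma MX(X^{\mathrm T}MX)^{-1}X^{\mathrm T}M>0$;

(3) $K>0$, and the only eigenvalues in $(0,\sigma]$ are the simple eigenvalues $\lambda_1,\dots,\lambda_m$.

**Proof** The matrix $D=X^{\mathrm T}MX$ is diagonal because $X^{\mathrm T}KX=D\Lambda$ is symmetric. The decomposition $\mathbb R^n=\mathrm{range}\,X\oplus\ker(X^{\mathrm T}M)$ is orthogonal for both $M$ and $K$. On the first summand, $K-\sigma M$ is represented by $D(\Lambda-\sigma I)\le0$, while $K$ and the matrix in (2) are represented by $D\Lambda>0$. Thus (1) and (2) both say that $K-\sigma M>0$ on the second summand. This implies $K>0$, and for $K>0$ it is equivalent to (3). ∎

For known $M$, condition (2) is a linear matrix inequality in $K$. Updating the stiffness alone without spurious modes is therefore a convex problem.

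**Lemma 2** Let $J$ be injective and let $\Pi\ge0$ have kernel $\mathrm{range}\,J$. For symmetric $Q$ we have $\nu(Q)\ge\nu(J^{\mathrm T}QJ)$, and $\nu(Q+c\Pi)=\nu(J^{\mathrm T}QJ)$ for all large $c$.

**Proof** Restriction to $\mathrm{range}\,J$ gives both lower bounds. Let $W$ be a subspace of maximal dimension on which $J^{\mathrm T}QJ>0$. On $JW\oplus(\mathrm{range}\,J)^\perp$, the form $Q$ is positive at every nonzero zero of $\Pi$. By compactness of the unit sphere, $Q+c\Pi>0$ on this subspace for large $c$ (the Finsler–Debreu argument [16]). The subspace has codimension $\nu(J^{\mathrm T}QJ)$. ∎

**Lemma 3** Let $G$ be an induced subgraph of $G'$, and extend $X$ by zero rows. A feasible model on $G'$ restricts to a feasible model on $G$ with no more spurious modes. A feasible model on $G$ extends to $G'$ with positive new masses and arbitrarily large new eigenvalues.

**Proof** Passing to the principal submatrices on $G$ preserves Eq. (1) and definiteness, and does not increase $\nu$. To extend, take $M\oplus I$ and $K\oplus cI$ with $c$ large. ∎

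### 1.2 Two known results

**Lemma 4** [17–19] Given a sign $\pm1$ for every triple $i<j<l$ of indices, it is $\exists\mathbb R$-complete to decide whether there are points in the plane whose triples have these orientations.

Each orientation is a strict quadratic inequality, and the points can be scaled towards the origin. Hence it is $\exists\mathbb R$-hard to decide whether a system of strict quadratic inequalities has a solution in $(-1,1)^d$.

**Lemma 5** [15] If a Hankel matrix $(c_{i+j})_{i,j=0}^k$ is positive definite, then $c_0,\dots,c_{2k}$ are the moments of orders $0,\dots,2k$ of a positive measure on $\mathbb R$.

## 2 Solvability for One and Two Modes

We first make an observation. Suppose that $Q$ has pattern $G$ and $Qx=0$. Let $x^{(i)}$ be the restrictions of $x$ to the components of its support. Then $x^{(i)\mathrm T}Qx^{(j)}=0$ for $i\ne j$, and so also for $i=j$. Thus $Q$ vanishes on their span, and the support has at most $\nu(Q)$ components.

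**Theorem 1** For $m=1$ and either type of mass, problem (2) is solvable if and only if the support of $x=x_1$ is connected.

**Proof** An admissible model has $\nu(K-\lambda_1M)=1$, which gives necessity. If the support is connected, then

$$A(z)=\sum_{vv'}\left(\frac{z_v}{x_v}-\frac{z_{v'}}{x_{v'}}\right)^2+\sum_{x_v=0}z_v^2 \tag{4}$$

has kernel $\mathbb Rx$, where the first sum runs over the edges of the support. Take $M=I$ and $K=\lambda_1I+A$. ∎

**Theorem 2** Let $m=2$, let the mass be consistent, and write $x=x_1$, $y=x_2$. Problem (2) is solvable if and only if

(1) the support of $x$ is connected, and

(2) the support of $y$ is connected, or it has exactly two components and both are adjacent to one vertex $o$ with $x_o\ne0$.

**Proof** Let $(M,K)$ be admissible and put $B=K-\lambda_2M$. Then $\nu(B)=2$ and $B(x)<0$. The observation gives (1) and shows that the support of $y$ has at most two components. If it has two, then $By^{(1)}=-By^{(2)}$ is supported on their common neighbours. If $x$ vanished at all these vertices, we would have $B\le0$ on the three-dimensional span of $x,y^{(1)},y^{(2)}$. This is impossible, so (2) holds.

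Conversely, take a spanning forest of the support of $y$. Consider the linear forms $z_v/y_v-z_{v'}/y_{v'}$ for its edges, and the forms $z_v$ for $y_v=0$. If there are two components, add $d=z_v/y_v-z_{v'}/y_{v'}$, where $v,v'$ are neighbours of $o$ in different components. We obtain $n-1$ independent forms that vanish at $y$.

In the connected case, choose one of them, $f$, with $f(x)\ne0$, and let $B$ be $-cf^2$ plus the squares of the others. In the other case, let $B$ be $z_od-cz_o^2$ plus the squares of the forms other than $z_o$ and $d$. For large $c$, the matrix $B$ has pattern $G$, $By=0$, $\nu(B)=2$ and $B(x)<0$. With $A$ from Eq. (4), set

$$M=\frac{c'A-B}{\lambda_2-\lambda_1},\qquad K=c'A+\lambda_1M$$

Lemma 2 gives $M>0$ for large $c'$. Since $K-\lambda_2M=B$, Eq. (1) holds, and the model is admissible by Lemma 1. ∎

Both criteria can be checked in linear time.

## 3 Structural Realization of an Inertia Constraint

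From now on we fix a type of mass, a number $m$ ($m\ge2$ for lumped mass, $m\ge3$ for consistent mass), and rational numbers $0<\lambda_1<\cdots<\lambda_m$. We also fix one of two classes of graphs: connected planar graphs of degree at most three, or edge graphs of triangulations of polygons. An *instance* is a graph $G$ of this class together with a rational matrix $X$ of full column rank.

**Theorem 3** Let $k\ge1$, and let $\Phi(u)$ be a quadratic form in a scalar $\xi$ and a vector $w$. Suppose that its coefficients are rational affine functions of $u\in\mathbb R^q$ and that the coefficient of $\xi^2$ is $-1$. In time polynomial in $k$ and the size of $\Phi$, one can construct an instance and a linear-fractional map $(M,K)\mapsto u(M,K)$ with the following properties.

(1) A feasible model exists.

(2) If $(M,K)$ is feasible and $s(M,K)<k$, then $u=u(M,K)$ is defined and $\nu(\Phi(u))\le s(M,K)+1$.

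(3) If $u\in[-1,1]^q$ and $\nu(\Phi(u))=1$, then $u=u(M,K)$ for an admissible model.

For consistent mass, the model in (3) can be chosen with $M>0$ and with all unmeasured eigenvalues above any given $\sigma\ge\lambda_m$.

It suffices to treat the first class of graphs and the smallest $m$, using the two or three largest of the given eigenvalues. To add a lower mode, add an isolated vertex and take its unit vector as the mode shape. This does not change the number of spurious modes. Connectedness is restored by a path that starts at a vertex of degree two and alternates between zero rows and these new vertices, and Lemma 3 applies.

To reach the second class, draw the graph with straight edges, complete it to a triangulation, and bisect each added edge together with its adjacent triangles. The original graph is then an induced subgraph, and Lemma 3 applies again.

### 3.1 Construction of the pattern and the modes

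Choose a rational simplex with vertices $u_1,\dots,u_r$ whose interior contains $[-1,1]^q$. Let $F_j$ be $\Phi(u_j)$ plus the squares of $k+1$ new variables, different for each $j$. Include all these variables in $w$, and write

$$F_j=-(\xi+g_j)^2+Q_j,\qquad F(t)=\sum_{j=1}^rt_jF_j \tag{5}$$

where $g_j$ is linear and $Q_j$ is quadratic in $w$.

Let $U$ be the space with coordinates $\xi,\zeta,\eta,w$ and $h=(h_1,\dots,h_r)$. *For lumped mass, $\zeta$ is omitted everywhere.* Each vertex $v$ will carry a linear form $z_v$ on $U$. An *ordinary* vertex has a label $(y_v,g_v)$, consisting of a rational *height* $y_v$ and a rational linear form $g_v$ in $(w,h)$. *Special* vertices occur only for consistent mass. We put

$$z_v=\xi+\zeta+y_v\eta+g_v\ \ \text{(ordinary)},\qquad z_v=\zeta+2\eta\ \ \text{(special)} \tag{6}$$

These forms define a map $J:U\to\mathbb R^n$. The mode shapes are the columns of $J$ belonging to $\xi,\zeta,\eta$, in this order. Thus the rows of $X$ are $(1,y_v)$ for lumped mass, and $(1,1,y_v)$ or $(0,1,2)$ for consistent mass. We write $y$ for the last mode.

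**Elements.** The graph contains the following disjoint elements. Their ordinary vertices are called *terminals*.

(a) A *cycle* for each $j$. Write $Q_j-h_j^2=\sum_ic_if_i^2$, with rational $c_i\ne0$ and rational linear forms $f_i$. The labels around the cycle are the successive triples
$$(Y,0),\quad (Y+2/c_i,\ f_i),\quad (Y+4/c_i,\ 0)$$
where $Y$ is so large that all heights are positive.

(b) A *mass path* for each $j$. For lumped mass its labels are $(1,2g_j)$, $(0,g_j+h_j)$, $(-1,0)$. For consistent mass it has two special ends and three inner vertices labelled $(0,g_j)$, $(2,g_j+h_j)$, $(4,g_j)$.

(c) *Links*, which are single edges with labels $(0,g)$ and $(1,0)$. Here $g$ runs through $0$, the coordinates of $(w,h)$, and all sums of two coordinates, equal or not.

(d) For consistent mass, an *anchor*. It is a path with ends labelled $(0,0)$ and $(4,0)$ and one special middle vertex.

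**Tracks.** Choose a rational simplex in the space of labels that contains all terminal labels in its interior, and whose vertices $b_1,\dots,b_D$ have strictly decreasing heights. Note that $D$ is the number of coordinates $(\xi,\eta,w,h)$. For a terminal label $\ell$ with barycentric coordinates $\alpha_i>0$, put

$$\ell_i=\Big(\sum_{l\ge i}\alpha_lb_l\Big)\Big/\sum_{l\ge i}\alpha_l$$

Then $\ell_1=\ell$ and $\ell_D=b_D$. For $i<D$, the label $\ell_i$ lies strictly between $b_i$ and $\ell_{i+1}$, and these three labels have distinct heights.

Draw $D$ horizontal tracks, numbered downwards. Place the elements side by side above them, with the terminals in path or cycle order. Below each terminal we build a block, as follows. A *wire* is an edge introduced below to join two vertices that carry the same form.

- On track $i<D$ place, from left to right, vertices $a_i,c_i$, one or two *taps*, and vertices $c_i',a_i'$. Track 1 has one tap and the others have two. Track $D$ has only two taps.
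- The vertices $a_i,a_i'$ have label $b_i$. All other vertices on track $i$ have label $\ell_i$.
- Below track $i<D$, complete $a_ic_i$ and $c_i'a_i'$ to two *triangles* by new vertices labelled $\ell_{i+1}$. Wire these two vertices to the left and right taps of track $i+1$.
- Wire the tap of track 1 to the terminal.

All remaining pairs of consecutive vertices on a track, within or between blocks, are joined by wires. Finally, for consistent mass, draw a path of wires above the elements. It has one special tap for each special vertex of an element, wired to that vertex.

The closing edge of each cycle is drawn as an arc above its terminals. The resulting graph $G$ is connected and planar, has degree at most three, and is computable in polynomial time. The vertex $a_1$ of the first block has degree two.

**Lemma 6** The map $J$ is injective, and there is a matrix $\Pi\ge0$ with kernel $\mathrm{range}\,J$ whose off-diagonal entries are supported on the wires and triangles.

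**Proof** The labels $b_i$ are affinely independent, so their $D$ forms are linearly independent. The special form is independent of them. Hence $J$ is injective.

The labels of a triangle satisfy an affine relation with three nonzero coefficients. Let $\Pi(z)$ be the sum of the squares of the corresponding linear relations in $z$, plus $(z_v-z_{v'})^2$ for each wire. Then $\Pi J=0$.

Let $\Pi z=0$. The values at the vertices $a_i$ of a block and on track $D$ determine the values at $c_{D-1},\dots,c_1$ in turn. These determine the rest of the block, the terminal, and the vertices $a_i$ of the next block. All special vertices have a common value. Therefore $\dim\ker\Pi\le\dim U$. ∎

In particular, $X$ has full column rank and $\Pi X=0$.

### 3.2 Pencils carried by the structure

We call a symmetric pair $(M,K)$ a *solution* if it has the required patterns and satisfies Eq. (1). Write $B=K-\lambda_mM$ and $\hat Q=J^{\mathrm T}QJ$, and define

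$$E(t,\tau)=\sum_jt_j(Q_j-h_j^2)+\sum_j\tau_j\big(h_j^2-(\xi+g_j)^2\big) \tag{7}$$

For a fixed oriented edge $vv'$ of the $j$th cycle, put $t_j(M,K)=-B_{vv'}(y_{v'}-y_v)$.

**Lemma 7** (1) Every feasible model satisfies $\hat B\le E(t,\tau)$ with $t=t(M,K)$ and some $\tau$.

(2) For lumped mass and any $t,\tau$, there is a solution with $t(M,K)=t$ and $\hat B=E(t,\tau)$. Its masses are $\tau_j/(2(\lambda_2-\lambda_1))$ at the ends of the $j$th mass path, and zero elsewhere.

(3) For consistent mass and any $t,\tau,\kappa$, there is a solution with $t(M,K)=t$ and $\hat B=E(t,\tau)-\kappa(\xi^2+\zeta^2)$.

**Proof** For each wire, add multiples of $(z_v-z_{v'})^2$ to $M$ and $K$ so that their entries on the wire vanish. This changes neither Eq. (1) nor $\hat B$ nor $t$, and it leaves a lumped $M$ unchanged. The pencil now splits into blocks on the taps, triangles and elements. Each block satisfies Eq. (1) separately. We describe the blocks, using $M,K,B$ and $A=K-\lambda_1M$ for the block at hand.

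For consistent mass, a block of ordinary vertices has $K\mathbf 1=\lambda_1M\mathbf 1=\lambda_2M\mathbf 1$, and hence $B\mathbf 1=0$.

*Taps, triangles and links.* On a special tap, $By=0$ gives $B=0$. On the other blocks the labels satisfy $g_v=g'+y_vg''$ for fixed forms $g',g''$. Hence
$$z=(\xi+\zeta+g')\mathbf 1+(\eta+g'')y$$
and the contribution to $\hat B$ is $(\xi+\zeta+g')^2B(\mathbf 1)$. It is zero for consistent mass. For lumped mass it is nonpositive, since $B(\mathbf 1)=-(\lambda_2-\lambda_1)M(\mathbf 1)$.

*Cycles.* For lumped mass, the relation $\mathbf 1^{\mathrm T}My=0$ and the positive heights force $M=0$. So $B\mathbf 1=By=0$ for both types. The first equation gives $B=\sum_e\omega_e(\Delta_ez)^2$, where $\Delta_e$ is the increment along the oriented edge $e$. The second says that $\omega_e\Delta_ey$ is constant. Thus

$$B=t_j\sum_e\frac{(\Delta_ez)^2}{\Delta_ey} \tag{8}$$

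Substitute Eq. (6). The terms containing $\eta$ cancel because increments around a cycle sum to zero. Each triple contributes $c_if_i^2$, so the total is $t_j(Q_j-h_j^2)$. Every $t_j$ is attained with $M=0$ and $K=B$.

*Lumped mass paths.* Number the vertices $1,2,3$. As $A\mathbf 1=0$, the form $A$ is a weighted sum of squared differences. The equation $Ay=(\lambda_2-\lambda_1)My$ says exactly that both weights are equal, say to $\tau_j/2$, and that the end masses are those in (2). Therefore
$$B=-\tau_jz_2(z_1+z_3-z_2)-(\lambda_2-\lambda_1)M_{22}z_2^2$$
Here $z_2=\xi+g_j+h_j$ and $z_1+z_3-z_2=\xi+g_j-h_j$. The first term is the one in Eq. (7). The second is nonpositive, and $M_{22}=0$ is allowed.

*Consistent mass paths.* Number the vertices $0,\dots,4$. We have $K-\lambda_2M=aA+bB$ with constants $a,b>0$, and $x_2=\mathbf 1$. At the ends, $Ax_1=0$ gives $A_{01}=A_{34}=0$. Hence $A\mathbf 1$, and so $B\mathbf 1$, vanishes at the inner vertices. Together with $By=0$, this yields
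$$B=\tau_j\left(\sum_e\frac{(\Delta_ez)^2}{\Delta_ey}+\frac{z_0^2-z_4^2}{2}\right)$$
Every $\tau_j$ is attained, with $A=-b\tau_j(z_0^2-z_4^2)/(2a)$. On $U$ we have $z_0=z_4$. The increments $\Delta_ey$ are $-2,2,2,-2$, and the forms $\Delta_ez-\eta\Delta_ey$ are $\xi+g_j,\ h_j,\ -h_j,\ -\xi-g_j$. The contribution is again $\tau_j(h_j^2-(\xi+g_j)^2)$.

*Anchor.* On its vertices $1,2,3$, Eq. (6) can be inverted:
$$\xi=\frac{z_1+z_3}{2}-z_2,\qquad \zeta=z_2+\frac{z_1-z_3}{2},\qquad \eta=\frac{z_3-z_1}{4}$$
Eq. (1) says that $M=m_1\xi^2+m_2\zeta^2+m_3\eta^2$ and $K=\lambda_1m_1\xi^2+\lambda_2m_2\zeta^2+\lambda_3m_3\eta^2$ for some real $m_i$. The absence of the term $z_1z_3$ from $B$ means that $B=-\kappa(\xi^2+\zeta^2)$. Every $\kappa$ is attained, since $m_3$ can be chosen to remove that term from $M$. No other block contributes to the coefficient of $\zeta^2$. For a whole feasible model, therefore, $\kappa=(\lambda_3-\lambda_2)M(x_2)\ge0$.

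Adding the contributions proves (1). For (2) and (3), add the blocks exhibited above and set the remaining blocks to zero. ∎

### 3.3 Proof of Theorem 3

Define $u(M,K)=\sum_jt_ju_j/\sum_jt_j$, with $t=t(M,K)$. If all $t_j>0$, then $F(t)$ is the direct sum of $(\sum_jt_j)\Phi(u)$ and a positive definite form.

*Property (2).* On the subspace of $U$ given by $h_j=\xi+g_j$ for all $j$, Eqs. (5) and (7) give $E(t,\tau)=F(t)$. This form does not involve the $m-1$ coordinates $\zeta,\eta$. Lemmas 2 and 7 yield
$$\nu(B)\ge\nu(\hat B)\ge\nu(F(t))+m-1$$
By Eq. (3), $\nu(F(t))\le s(M,K)+1\le k$. Each $t_j$ multiplies $k+1$ squares of its own, so every $t_j$ is positive. Property (2) follows.

For property (3), let $t$ be the barycentric coordinates of $u$, and take $\tau_j=t_j+\delta$ and $\kappa=\delta$ in Lemma 7. Then

$$E(t,\tau)=F(t)-\delta\sum_j(\xi+g_j)^2+\delta\sum_jh_j^2$$

The coefficient of $\xi^2$ in $F(t)$ is negative and $\nu(F(t))=1$. Completing the square shows that, for small $\delta>0$,

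$$\hat B=-\beta\varphi^2-\kappa\zeta^2+S(w,h) \tag{9}$$

where $\beta>0$, $\varphi-\xi$ is linear in $w$, and $S>0$. Adding multiples of $\Pi$ to a solution preserves Eq. (1) and $t$.

*Lumped mass.* Here $M\ge0$, $X^{\mathrm T}MX>0$ and $\nu(\hat B)=2$. By Lemmas 2 and 1, $(M,K+c\Pi)$ is admissible for large $c$. This proves (3).

For (1), take the solution with $t=0$ and all $\tau_j=1$. At the end of height zero of every link, add mass $1$ and stiffness $\lambda_1$, which preserves Eq. (1). Then $K\ge\lambda_1M$. Moreover $\hat M>0$, because the forms $\xi-\eta$ and $\xi+g$, with $g$ as in (c), span the dual of $U$. Hence $(M,K+c\Pi)$ is feasible for large $c$.

*Consistent mass.* Consider any solution of the form (9). Since $Bx_i=-(\lambda_3-\lambda_i)Mx_i$ for $i=1,2$,

$$\hat M=\frac{\beta\varphi^2}{\lambda_3-\lambda_1}+\frac{\kappa\zeta^2}{\lambda_3-\lambda_2}+R(\eta,w,h) \tag{10}$$

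for some quadratic form $R$. A link $vv'$ carries the solution $M=(z_v-z_{v'})^2$, $K=\lambda_3M$, for which $B=0$ and $\hat M=(\eta-g)^2$. These squares span all quadratic forms in $(\eta,w,h)$. So $R$ can be prescribed without changing $B$.

For (3), choose $R=\eta^2+\varepsilon S$ with $\varepsilon>0$ and $(\sigma-\lambda_3)\varepsilon<1$. Then $\hat M>0$, and $\hat K-\sigma\hat M>0$ on the subspace $\varphi=\zeta=\eta=0$. By Lemma 2, adding a large multiple of $\Pi$ to $M$ makes $M>0$. Adding then a large multiple to $K$ gives $\nu(K-\sigma M)\le3$. Lemma 1 proves (3) and the last assertion of the theorem.

For (1), take $t=\tau=0$ and $\kappa=1$, so that $\hat B=-\xi^2-\zeta^2$, and choose $R>0$ in Eq. (10). Then $\hat M>0$ and $\hat K=\hat B+\lambda_3\hat M>0$. Adding a large multiple of $\Pi$ to both matrices gives a feasible model. ∎

## 4 Complexity of Problem (2)

We keep the assumptions made at the start of Section 3.

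### 4.1 Universality and completeness

**Theorem 4** Let $\mathcal S\subseteq(-1,1)^d$ be defined by finitely many strict quadratic inequalities with rational coefficients. In polynomial time one can construct an instance that has feasible models, and a linear-fractional map that takes its set of admissible models onto $\mathcal S$.

**Proof** Write the inequalities, including $1-p_i^2>0$, as $p^{\mathrm T}H_jp+a_j^{\mathrm T}p+c_j>0$. Let $|H_j|$ be the sum of the absolute values of the entries of $H_j$. Take parameters $u=(p,Z,e)$, where $Z$ is symmetric and $e$ is a scalar. Let $\Phi(u)$ be the direct sum of

$$\begin{pmatrix}-1&p^{\mathrm T}\\p&-Z\end{pmatrix},\qquad \begin{pmatrix}1&p^{\mathrm T}\\p&Z+eI\end{pmatrix}$$

and the scalars $\mathrm{tr}(H_jZ)+a_j^{\mathrm T}p+c_j-e|H_j|$.

By Schur complements, $\nu(\Phi(u))\le1$ if and only if $0<pp^{\mathrm T}-Z<eI$ and all these scalars are positive. In that case the entries of $pp^{\mathrm T}-Z$ are at most $e$ in absolute value, so $p\in\mathcal S$. Conversely, if $p\in\mathcal S$, then $Z=pp^{\mathrm T}-eI/2$ with small $e>0$ gives $\nu(\Phi(u))=1$, and all parameters lie in $[-1,1]$. Apply Theorem 3 with $k=1$ and take the component $p$ of $u(M,K)$. ∎

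**Theorem 5** Deciding whether problem (2) is solvable is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard on instances that have feasible models and, for consistent mass, when $M>0$ is required.

**Proof** Hardness follows from Lemma 4, Theorem 4 and the last assertion of Theorem 3. For membership, a feasible model is admissible exactly when $K-\lambda_mM+YY^{\mathrm T}>0$ for some $Y\in\mathbb R^{n\times m}$. Cholesky factors express all the definiteness conditions by polynomial equations and inequalities of polynomial size. ∎

**Example 1** The inequalities $1/4<p_i^2<1$, $i=1,\dots,d$, give an instance of size polynomial in $d$ whose admissible set has at least $2^d$ connected components. This set is not a continuous image of any convex set. Thus no auxiliary variables or continuous change of variables can give an exact convex description of it.

**Example 2** The inequalities $0<p_1<1/2$ and $0<p_{i+1}<p_i^2$ force $0<p_d<2^{-2^{d-1}}$. The corresponding instance is solvable, but every rational admissible model needs $2^{\Omega(d)}$ bits.

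### 4.2 Number of spurious modes

One might hope to tolerate a few spurious modes and recover an efficient method. To rule this out we need an estimate for nearly singular moment matrices.

**Lemma 8** Let $\mu,\mu'$ be positive measures on $\mathbb R$ with the same finite moments of orders $0,\dots,2k$. Suppose that their Hankel matrix of order $k+1$ has an eigenvalue below $\varepsilon$. For $|\theta|\le1$ and $0<R\le1$,

$$\mu'\{|x-\theta|\le2R\}\ \ge\ 36^{-k}\mu\{|x-\theta|\le R/2\}-\varepsilon R^{-4k} \tag{11}$$

**Proof** There is a real polynomial $g$ of degree at most $k$, with coefficient vector of Euclidean norm one, such that $\int g^2\,d\mu'<\varepsilon$. Write $g=g_0f$, where $g_0$ is monic and contains exactly the complex roots $r$ with $|r-\theta|\le R$. Both factors are real.

A root of $g_0$ has $1+|r|\le3$, and a root of $f$ has $1+|r|\le3|r-\theta|/R$. The sum of the absolute values of the coefficients is submultiplicative, so $|f(\theta)|\ge(R/3)^k$.

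Comparing the linear factors gives $|f(x)|\ge2^{-k}|f(\theta)|$ for $|x-\theta|\le R/2$, and $|f(x)|\le3^k|f(\theta)|$ for $|x-\theta|\le2R$. For $|x-\theta|>2R$ we have $|g_0(x)|\ge R^k$. Since $\int f^2d\mu=\int f^2d\mu'$,
$$4^{-k}f(\theta)^2\mu\{|x-\theta|\le R/2\}\le9^kf(\theta)^2\mu'\{|x-\theta|\le2R\}+\varepsilon R^{-2k}$$
Divide by $9^kf(\theta)^2$, which is at least $R^{2k}$. ∎

**Theorem 6** There is a constant $c>0$ such that, on instances with $n$ vertices that have feasible models, it is NP-hard to distinguish the following cases:

(1) an admissible model exists;

(2) every feasible model has at least $n^c$ spurious modes.

For consistent mass, one may also assume in case (1) that there are admissible models with $M>0$ and arbitrarily large unmeasured eigenvalues.

**Proof** We reduce from the NP-complete problem SUBSET SUM [20], with $N\ge2$ positive integers and a target between zero and their sum. Let $W$ be twice their sum, and divide all numbers by $W$. We obtain $a_1,\dots,a_N$ and a target $b$. The target and all subset sums are multiples of $1/W$ in $[0,1/2]$. Let $k$ be the length of the input, and put

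$$\rho_i=4^{i-N}/W,\qquad \gamma_i=\tfrac12(4\cdot36^k)^{-i},\qquad \varepsilon=\gamma_N\rho_0^{4k}$$

These numbers have polynomial bit length.

Introduce as parameters the moments of orders $0,\dots,2k$ of formal measures $\pi_i^0,\pi_i^1$, $i=1,\dots,N$. Define
$$\mu'_{i-1}=\pi_i^0+\pi_i^1,\qquad \mu_i=\pi_i^0+(\pi_i^1\text{ translated by }a_i)$$
Their moments are linear in the parameters. Require that $\mu_0'$ have mass one, and that $\mu_i,\mu_i'$ have the same Hankel matrix $H_i$ for $0<i<N$. Eliminate some of the parameters by means of these linear equations.

Let $Z$ be the symmetric matrix with diagonal blocks $H_1,\dots,H_{N-1}$ and new parameters in the other blocks. Let $p$ be a vector of new parameters. Define $\Phi(u)$ as the direct sum of

$$\begin{pmatrix}-1&p^{\mathrm T}\\p&\varepsilon I-Z\end{pmatrix} \tag{12}$$

and $k+1$ copies of each of the following: the Hankel matrices of all $\pi_i^0,\pi_i^1$, and the scalars $\varepsilon-\int x^2d\mu_0'$ and $\varepsilon-\int(x-b)^2d\mu_N$. Apply Theorem 3. The number $n$ of vertices is polynomial in $k$, so $k\ge n^c$ for a constant $c>0$.

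Suppose that some subset has sum $b$, with partial sums $\theta_i$. Start a random walk uniformly on $[-\delta,\delta]$. At step $i$, add $a_i$ or $0$ as the subset prescribes, but reverse this choice independently with probability $\delta$. Let $\pi_i^1$ and $\pi_i^0$ be the parts of the law before step $i$ on which $a_i$ is and is not added. The linear equations hold, and the Hankel matrices of these measures are positive definite.

As $\delta\to0$, the two integrals tend to zero and $H_i\to v_iv_i^{\mathrm T}$, where $v_i=(1,\theta_i,\dots,\theta_i^k)^{\mathrm T}$. Let $p$ consist of $v_1,\dots,v_{N-1}$, and take the off-diagonal blocks of $Z$ from $pp^{\mathrm T}$. For small $\delta$, all parameters lie in $[-1,1]$ and $\varepsilon I-Z+pp^{\mathrm T}>0$. Thus $\nu(\Phi(u))=1$, and case (1) holds, including its stronger form for consistent mass.

Conversely, suppose that a feasible model has fewer than $k$ spurious modes. Then $\nu(\Phi(u))\le k$ for some $u$. Every block repeated $k+1$ times must be positive definite. By Lemma 5, we may take $\pi_i^0,\pi_i^1$ to be positive measures. The principal submatrix $\varepsilon I-H_i$ of (12) has order $k+1$, so it cannot be negative semidefinite. Hence Lemma 8 applies to every pair $\mu_i,\mu_i'$.

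We claim that for $0\le i<N$ some subset sum $\theta_i$ of $a_1,\dots,a_i$ satisfies

$$\mu_i'\{|x-\theta_i|\le\rho_i\}\ge\gamma_i \tag{13}$$

For $i=0$ this follows from Chebyshev's inequality, since $\varepsilon/\rho_0^2\le1/2$. Given Eq. (13), one of $\pi_{i+1}^0,\pi_{i+1}^1$ carries at least half of that mass. So, for $\theta_{i+1}=\theta_i$ or $\theta_i+a_{i+1}$,

$$\mu_{i+1}\{|x-\theta_{i+1}|\le\rho_i\}\ge\gamma_i/2 \tag{14}$$

If $i+1<N$, Eq. (11) with $R=2\rho_i$ gives
$$\mu'_{i+1}\{|x-\theta_{i+1}|\le\rho_{i+1}\}\ge2\gamma_{i+1}-\gamma_N\ge\gamma_{i+1}$$
which proves the claim. Finally, use Eq. (14) with $i=N-1$. If $\theta_N\ne b$, then
$$\int(x-b)^2d\mu_N\ge\frac{\gamma_{N-1}}2\left(\frac3{4W}\right)^2>\varepsilon$$
which is a contradiction. Hence $b$ is a subset sum. ∎

**Remark 1** The hard instances use specially related rows of $X$, and other data can be easy. For example, suppose that some $\Pi\ge0$ with pattern $G$ has kernel $\mathrm{range}\,X$. Lemma 2 with $J=X$ then shows that every feasible model becomes admissible when a large multiple of $\Pi$ is added to $K$.

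## 5 Conclusions

We have classified, by the number of measured modes, the problem of updating sparse mass and stiffness matrices without spurious modes. It reduces to graph connectivity for one mode, and for two modes with consistent mass. In all other cases it is $\exists\mathbb R$-complete, even for planar structures. In those cases, unless P = NP, no polynomial-time method can guarantee fewer than $n^c$ spurious modes whenever a model with none exists. The obstruction comes from treating both matrices as unknowns, since the problem is convex once the mass is fixed. These are worst-case results for exact data, and the lumped construction uses massless degrees of freedom. We make no claim about data in general position or about approximate versions of Eq. (1).
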